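# Convex Particle-Optimization Sampling and the Optimal Number of Data Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced particle-optimization samplers were proposed as a way to trade memory for fewer passes over the data. We determine the optimal number of passes for strongly log-concave targets in high dimension, by reducing sampling to convex optimization. From a finite-sum potential on $\mathbb R^d$ with condition number $\kappa$, we build a random objective for $M$ interacting particles. It has the same number of summands and the same condition number, and only $d\,\mathrm{polylog}(\kappa M)$ variables. At its minimizer, a particle follows the target up to a relative 2-Wasserstein error $\mathrm{polylog}(\kappa M)/\sqrt M$. Every first-order optimization method thus becomes a sampler, with its own convergence rate and no step-size bias. With nearly linear memory and constant total-variation error, this gives $O(\sqrt\kappa\log(\kappa d))$ sequential passes, and $O(1+\log(\kappa d)/\log(1+\sqrt{N/\kappa}))$ passes with variance reduction on $N$ data points. For $2\le\kappa\le d^{1/8}$ and $N\ge2$, both bounds are optimal up to constants, even among algorithms with $\exp(d^{1/8})$ bits of memory.

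## 1 Introduction

Bayesian sampling on a large dataset is commonly judged by how often it reads the data. Particle methods are attractive by this measure, because one reading of a data point serves all the particles. Stein variational gradient descent [3] and stochastic particle-optimization sampling (SPOS) [2] are the main examples. Zhang, Zhao and Chen [1] combined SPOS with variance reduction and argued that storing $M$ particles shortens a run by a factor $M^\alpha$. That factor comes from an inequality assumed in their appendix. Later work proved long-time convergence of the underlying dynamics [4, 5], without determining how many passes particles can save.

For optimization the corresponding question is well understood. Acceleration needs about $\sqrt\kappa$ passes per digit of accuracy [24], and variance reduction lowers this to $\sqrt{\kappa/N}$ when $N\le\kappa$ [26]. Sampling has lagged behind. Following the analysis of variance-reduced Langevin dynamics in [6], the best finite-sum bound we know is $\tilde O(N+\kappa\sqrt{Nd})$ component queries [7, 8]. Parallel Picard methods reach a logarithmic dependence on $d$, but they store polynomially many points and their number of rounds is linear in $\kappa$ [9, 10]. For fixed $\kappa$, $\Omega(\log d)$ parallel rounds are necessary [11]; see [12] for sequential query lower bounds. For $\kappa=2$, $d^{o(1)}$ queries suffice [16]. Accelerated rates have recently been proved in continuous time [13] and from a warm start [14].

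In this paper we introduce convex particle-optimization sampling (CPOS), in which the particles minimize one fixed convex objective. Our results are as follows.

- Sampling reduces to convex optimization in nearly the same dimension, with the same condition number and finite-sum structure (Theorem 1).
- Accelerated and variance-reduced methods therefore sample at their optimization rates (Theorem 2).
- These numbers of passes are optimal, even if a very large memory is allowed (Theorem 3).
- Without smoothness or strong convexity, $\tilde O(d)$ passes suffice, with no warm start or isotropy assumption (Theorem 4).

The idea behind the reduction is the Parisi–Sourlas dimensional reduction of statistical physics [17]. To our knowledge it has not been used to bound the complexity of sampling. We prove the finite, quantitative version that we need from first principles.

## 2 Preliminaries

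### 2.1 Bayesian sampling and data passes

The target is $\mu^*\propto e^{-U}$ on $\mathbb R^d$, where $U=\frac1N\sum_{j=1}^NU_j$. For a posterior, $U_j(\theta)=-N\log p(\mathbf x_j\mid\theta)-\log p(\theta)$. We write $m$ and $L$ for the strong convexity and smoothness constants, $\kappa=L/m$, and $\theta^*$ for the minimizer of $U$.

A *data access* loads one $U_j$, which may then be evaluated at any number of points. A *pass* is $N$ accesses. A *sequential* algorithm reads $U_1,\dots,U_N$ cyclically. A *random-access* algorithm chooses each index itself.

For lower bounds we allow much more than gradient queries. An *$S$-bit algorithm* keeps $S$ bits between accesses. Its new state is an arbitrary function of the old state, the step number, a freely available random string, and the entire function $U_j$ just loaded. The next index and the final output depend on the state, the step number and the random string.

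### 2.2 Stochastic particle-optimization sampling

An SPOS iteration moves each particle along a kernel-weighted average of the gradients at all particles, and adds a repulsive force and a Langevin step. The kernel depends on the current positions, and fresh noise enters at every iteration. CPOS keeps the kernel-weighted gradients. It evaluates the kernel on fixed *labels* attached to the particles, and draws its noise only once.

### 2.3 Dimensional reduction

Minimizing a randomly perturbed potential gives exact samples for Gaussian targets [21], but needs a correction in general [22]. Parisi and Sourlas [17] found an exact statement for fields. If $W$ is white noise on $\mathbb R^2$ and $-\Delta\phi+\nabla U(\phi)=W$, then $\phi(0)$ has density proportional to $e^{-4\pi U}$. Rigorous proofs by supersymmetry were developed in [18, 19]. It is also known in physics that the propagator can be regularized if the noise covariance is adjusted accordingly [20]. We use the version in which both are the RBF kernel
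$$K(x)=e^{-\pi|x|^2},\qquad x\in\mathbb R^2 .$$

## 3 Variance Reduction in CPOS

Let $M$ be a perfect square, and set
$$\Lambda=\log(4\kappa M),\qquad \ell=16\Lambda^{3/2},\qquad B=2\Lambda^{1/2}. \tag{1}$$
The labels $x_1,\dots,x_M$ form the regular square grid on the torus $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$. Define
$$\mathcal F=\{k\in\ell^{-1}\mathbb Z^2:|k|\le B\},\qquad \lambda_k=e^{-\pi|k|^2},\qquad e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x).$$
There are $D=|\mathcal F|=O(\Lambda^4)$ frequencies. A coefficient vector $u=(u_k)_{k\in\mathcal F}\in\mathbb R^{Dd}$ determines the particles through
$$\theta_u(x)=\sum_{k\in\mathcal F}\sqrt{\lambda_k}\,e_k(x)\,u_k,\qquad \theta^{(i)}=\theta_u(x_i).$$

Put $V_j=U_j-\frac m2|\cdot|^2$ and $V=\frac1N\sum_jV_j$. Draw independent $\xi_k\sim\mathcal N(0,(m\ell^2)^{-1}I_d)$ for $k\in\mathcal F$. The CPOS objective is
$$\Phi=\frac1N\sum_{j=1}^N\Phi_j,\qquad \Phi_j(u)=\frac m2\|u-\xi\|^2+\frac1M\sum_{i=1}^MV_j(\theta^{(i)}). \tag{2}$$
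Its component gradients are
$$\nabla_{u_k}\Phi_j(u)=m(u_k-\xi_k)+\frac{\sqrt{\lambda_k}}M\sum_{i=1}^Me_k(x_i)\nabla V_j(\theta^{(i)}). \tag{3}$$

**Algorithm 1 (CPOS).**

1. Draw $\xi$ and set $u=0$.
2. Run an optimization method on $\Phi$ for $T$ passes, computing gradients by (3).
3. Output $\theta_u(x_I)$, where $I$ is an independent uniform index.

**Remark 1.** Evaluating (3) takes one data access. The particles can be generated one at a time, so the working memory is $O(Dd)$ numbers and not $O(Md)$.

**Remark 2.** In terms of the particles, a gradient step of size $h$ reads
$$\theta^{(i)}\leftarrow\theta^{(i)}-hm\big(\theta^{(i)}-\theta_\xi(x_i)\big)-\frac{h\ell^2}M\sum_{q=1}^MK_{\ell,B}(x_i-x_q)\nabla V(\theta^{(q)}).$$
Here $K_{\ell,B}(x)=\ell^{-2}\sum_{k\in\mathcal F}\lambda_k\cos(2\pi k\cdot x)$ approximates $K$. This is the counterpart of the SPOS update.

### 3.1 AGD-CPOS

Step 2 is Nesterov's accelerated gradient method [24]. Each iteration is one sequential pass, and also one round of parallel gradient queries.

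### 3.2 SVRG-CPOS

For $N\ge64\kappa$, step 2 is SVRG [25] with epoch length $N$ and step size $(mLN)^{-1/2}$. This tuning follows [27].

### 3.3 Katyusha-CPOS

For $N<64\kappa$, step 2 is Katyusha [26], with $\frac m2\|u-\xi\|^2$ as the strongly convex regularizer.

## 4 Convergence Analysis

Throughout, $c$ and $C$ are positive absolute constants, and $\mathcal W_2$ is the 2-Wasserstein distance.

**Assumption 1.** Each $U_j$ is $m$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $|\theta^*|\le\sqrt{d/m}$.

**Remark 3.** We assume neither bounded gradients nor a Lipschitz Hessian. Assumption 2 only fixes the initial distance. A larger distance would enter the number of passes through its logarithm.

Two rates appear below:
$$\rho_{\rm seq}=\kappa^{-1/2},\qquad \rho_{\rm vr}=\log\big(1+\sqrt{N/\kappa}\big).$$

**Theorem 1 (Reduction to convex optimization).** *Let Assumption 1 hold, and let $\sqrt M>64\Lambda^2$.*

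*(i) For every $\xi$, each $\Phi_j$ is $m$-strongly convex and has an $L$-Lipschitz gradient.*

*(ii) Let $u^\star$ minimize $\Phi$, let $u$ be any random coefficient vector, and let $I$ be a uniform index independent of $(\xi,u)$. Then*
$$\mathcal W_2\big(\mathrm{Law}(\theta_u(x_I)),\mu^*\big)\le C\Lambda^{5/2}\sqrt{\frac d{mM}}+\big(\mathbb E\|u-u^\star\|^2\big)^{1/2}.$$

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $\sqrt M>64\Lambda^2$. Let $\mu_T$ be the output law after $T$ passes, forming a whole number of epochs. Put $\rho=\rho_{\rm seq}$ for AGD-CPOS and $\rho=\rho_{\rm vr}$ for the two variance-reduced methods. Then*
$$\mathcal W_2(\mu_T,\mu^*)\le C\sqrt{\frac dm}\left(\frac{\Lambda^{5/2}}{\sqrt M}+\sqrt{\kappa\Lambda}\;e^{-c\rho T}\right). \tag{4}$$
*In particular, for $\varepsilon,\delta\in(0,1/2)$:*

*(i) Error $\mathcal W_2\le\varepsilon\sqrt{d/m}$ is reached in $O(1+\rho^{-1}\log(\kappa/\varepsilon))$ passes, with $M=O(\varepsilon^{-2}\log^5(\kappa/\varepsilon))$ particles.*

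*(ii) After adding a small Gaussian vector to the output, total-variation error $\delta$ is reached in $O(1+\rho^{-1}\log(\kappa d/\delta))$ passes. The algorithm stores $O(d\log^4(\kappa d/\delta))$ numbers and uses $M=\mathrm{poly}(\kappa d/\delta)$ particles.*

**Theorem 3 (Lower bounds).** *Let $d$ be sufficiently large, $N\ge2$, $2\le\kappa\le d^{1/8}$ and $S\le\exp(d^{1/8})$. Consider an $S$-bit algorithm that makes at most $T$ passes. Suppose that on every instance satisfying Assumptions 1 and 2, its output law is within $1/4$ of $\mu^*$ in total variation, or within $m^{-1/2}$ in $\mathcal W_2$. Then*
$$T\ge c\,(1+\rho^{-1}\log d),$$
*where $\rho=\rho_{\rm seq}$ for sequential algorithms and $\rho=\rho_{\rm vr}$ for random-access algorithms.*

The error in Theorem 1 depends on $\kappa$ only through $\log\kappa$. The reduction therefore also applies to non-smooth targets.

**Theorem 4 (General log-concave targets).** *Suppose only that each $U_j$ is convex and $G$-Lipschitz, and that $\int|\theta|^2d\mu^*\le R^2$. Put $P=2+dGR/\delta$. Then total-variation error $\delta$ can be reached in $O(d\log^5P)$ sequential passes. Each pass is one parallel round of $\mathrm{poly}(P)$ value and subgradient queries to $U$.*

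Theorems 2 and 3 determine the number of passes up to a constant, including the logarithmic factor. In their range there is no trade-off between memory and passes. Polylogarithmically many stored vectors are as good as $\exp(d^{1/8})$ bits. In particular, a speed-up by $M^\alpha$ cannot persist as $M$ grows in this range. What additional particles reduce is the first term of (4).

The logarithmic terms in Theorem 3 are not the cost of locating the mode. They are proved on instances in which every $U_j$ is minimized at the origin.

**Remark 4.** Each access costs $O(M)$ gradient evaluations. Theorem 2(i) thus gives the dimension-free gradient complexities $\tilde O(\sqrt\kappa/\varepsilon^2)$ for $N=1$ and $\tilde O((N+\sqrt{N\kappa})/\varepsilon^2)$ in general. For the same accuracy and $N=1$, the randomized midpoint method needs $\tilde O(\kappa^{7/6}\varepsilon^{-1/3}+\kappa\varepsilon^{-2/3})$ [15]. Our dependence on $\kappa$ is better, and our dependence on $\varepsilon$ is worse.

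**Remark 5.** Theorem 2 counts real numbers, while Theorem 3 counts bits. Every step of the three methods is a Lipschitz map of the stored vectors, so rounding to $\mathrm{poly}(N,d,\kappa)$ binary places changes the output negligibly. Theorem 3 therefore covers these methods when $N$ and $\max_j|\nabla U_j(0)|/\sqrt m$ are polynomial in $d$.

## 5 A Gaussian Example

A direct calculation shows why the labels are two-dimensional. Let $d=m=1$ and $U(\theta)=\frac12(1+s)\theta^2$. Then $u_k^\star=\xi_k/(1+s\lambda_k)$, and each particle is a centered Gaussian with variance
$$\frac1{\ell^2}\sum_{k\in\mathcal F}\frac{\lambda_k}{(1+s\lambda_k)^2}\approx\int_{\mathbb R^2}\frac{e^{-\pi|k|^2}\,dk}{(1+se^{-\pi|k|^2})^2}=\int_0^1\frac{dt}{(1+st)^2}=\frac1{1+s}.$$
This is the correct variance for every $s$. The substitution $t=e^{-\pi|k|^2}$ gives the middle equality only in the plane. By contrast, a single particle minimizing $\frac12(\theta-\xi)^2+V(\theta)$ with $\xi\sim\mathcal N(0,1)$ has variance $(1+s)^{-2}$.

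## 6 Conclusion

Strongly log-concave sampling can be carried out by minimizing one convex particle objective, which has the conditioning and finite-sum structure of the potential. This yields the optimal number of data passes with nearly linear memory. AGD-CPOS is optimal when the data must be read in order. With random access, SVRG-CPOS is optimal for $N\gtrsim\kappa$ and Katyusha-CPOS for $N\lesssim\kappa$.

Our guarantees concern one sample per run, since the particles are correlated. We have not optimized the constants, and we do not claim that the rate $M^{-1/2}$ or the total number of gradient evaluations is optimal.

## Appendix A Notation

We write $\langle f\rangle_{\mathbb T}$ for the average of $f$ over the torus, and $Q_z$ for the unit square centered at $z\in\mathbb Z^2$. We set
$$a=(\log4\kappa)^{-1/2}\le1 .$$
The operator $\mathcal K$ is convolution with $K$ on $\mathbb R^2$. Operators act on matrix-valued functions column by column.

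The functions $e_k$, $k\in\ell^{-1}\mathbb Z^2$, are an orthonormal basis for $\langle\cdot\rangle_{\mathbb T}$. They satisfy $\mathcal Ke_k=\lambda_ke_k$ and $\partial_se_k=2\pi k_se_{-k}$ for $s=1,2$.

The grid average of a trigonometric polynomial equals its torus average if its degree in each coordinate is below $\sqrt M$. Since $\sqrt M>64\Lambda^2=2\ell B$,
$$\frac1M\sum_i|\theta_u(x_i)|^2=\langle|\theta_u|^2\rangle_{\mathbb T}=\sum_k\lambda_k|u_k|^2\le\|u\|^2. \tag{5}$$

## Appendix B Guarantees from Optimization and Communication Complexity

In (B1)–(B3), $\Phi$ is an average of $N$ functions of the form (2), each $m$-strongly convex and $L$-smooth. We write $\Delta(u)=\Phi(u)-\Phi(u^\star)$.

**(B1)** [24, §2.2] After $T$ accelerated gradient steps from $u^0$,
$$\Delta\le(1-\kappa^{-1/2})^T\big(\Delta(u^0)+\tfrac m2\|u^0-u^\star\|^2\big).$$

**(B2)** [25, Theorem 1] An SVRG epoch of length $\tau$ and step size $h$, ending at a randomly chosen iterate, multiplies $\mathbb E\Delta$ by at most
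$$\frac1{mh\tau(1-2Lh)}+\frac{2Lh}{1-2Lh},$$
provided $2Lh<1$ and this factor is below one.

**(B3)** [26, Theorem 2.1] After $s$ Katyusha epochs, each with $O(N)$ accesses,
$$\mathbb E\Delta\le C\exp\big(-cs\min\{1,\sqrt{N/\kappa}\}\big)\Delta(u^0).$$

**(B4)** [28] A convex function with oscillation at most $A$ on a ball in $\mathbb R^n$ can be minimized to additive error $\eta<A/2$ with $O(n\log(nA/\eta))$ value and subgradient queries.

**(B5)** [30], improving [29]. Alice and Bob hold independent uniformly random maps $f_A,f_B:[n]\to[n]$. They seek the result of $k\ge6$ alternating applications of these maps, starting from $1$. A public-coin protocol that has at most $k/2$ messages and succeeds with probability $2/3$ must send at least $cn/k-k\log_2n$ bits.

## Appendix C Proofs of the Theorems in Section 4

In C.1–C.5 we rescale so that $m=1$.

In C.1–C.3 we also assume that $V$ is smooth, with bounded derivatives of all orders at least two. This loses no generality in Theorem 1(ii). Convolving $V$ with $\mathcal N(0,tI)$ preserves convexity and the smoothness constant, and changes $V$ by at most $\kappa dt/2$. As $t\to0$, the minimizers $u^\star$ converge uniformly in $\xi$, and the targets converge in $\mathcal W_2$.

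Write $F=\nabla V$, so that $0\preceq\nabla F\preceq\kappa I$.

### C.1 A continuum of particles

In C.1 and C.2, the parameters $\ell,B\ge1$ are arbitrary. The field $\zeta=\theta_\xi$ is stationary and Gaussian, with covariance $K_{\ell,B}(x-y)I$. We study the periodic solution of
$$\phi+\mathcal KF(\phi)=\zeta. \tag{6}$$
To construct it, minimize $\frac12\|u-\xi\|^2+\langle V(\theta_u)\rangle_{\mathbb T}$ over square-summable sequences indexed by all of $\ell^{-1}\mathbb Z^2$, with $\xi_k=0$ outside $\mathcal F$. The first-order condition says that the smooth function $\phi=\theta_u$ solves (6).

The next lemma is an estimate of Combes–Thomas type [23]. Its decay length $1/a$ is only $\sqrt{\log4\kappa}$.

**Lemma 5.** *Let $H(x)$, $x\in\mathbb R^2$, be a measurable field of symmetric matrices with $0\preceq H\preceq\kappa I$. Then $I+\mathcal KH$ is invertible on continuous functions of polynomial growth. Its inverse $\mathcal R$ satisfies*
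$$|\mathcal R\eta(x)-\eta(x)|\le C\kappa\sum_{z\in\mathbb Z^2}e^{-a|x-z|}\|\eta\|_{L^2(Q_z)}. \tag{7}$$
*The matrix function $\Gamma=\mathcal R(KI_d)$ satisfies $\|\Gamma(y)\|\le C\kappa e^{-a|y|}$, and*
$$\mathcal R\eta(0)=\eta(0)-\int\Gamma(y)^\top H(y)\eta(y)\,dy,\qquad \int(I+H(y))\Gamma(y)\,dy=I. \tag{8}$$

*Proof.* On $L^2(\mathbb R^2;\mathbb R^d)$ define the self-adjoint operator
$$\mathcal A=H^{1/2}\big(I+H^{1/2}\mathcal KH^{1/2}\big)^{-1}H^{1/2}.$$
It satisfies $\mathcal A+H\mathcal K\mathcal A=H=\mathcal A+\mathcal A\mathcal KH$.

Suppose first that $H$ has bounded support. For $|\alpha|\le a$, conjugating $\mathcal A$ by $e^{\alpha\cdot x}$ replaces $\mathcal K$ by the operator $\mathcal K_\alpha$ with Fourier multiplier
$$\exp\big(|\alpha|^2/(4\pi)-i\alpha\cdot k-\pi|k|^2\big).$$
The real part of this multiplier is nonnegative for $|k|\le\pi/(2a)$. For larger $|k|$, its modulus is at most $\exp(1/(4\pi)-\pi^3/(4a^2))\le1/(2\kappa)$. Hence
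$$\langle f,(I+H^{1/2}\mathcal K_\alpha H^{1/2})f\rangle\ge\tfrac12\|f\|^2,$$
and the conjugated operator has norm at most $2\kappa$. Taking $\alpha$ of length $a$ along $z-z'$ gives
$$\|\mathbf 1_{Q_z}\mathcal A\mathbf 1_{Q_{z'}}\|\le C\kappa e^{-a|z-z'|}.$$
For general $H$, restrict $H$ to growing discs. The operators converge strongly, so the bound persists.

By Schur's test, $\mathcal A$ and $\mathcal K$ are bounded on every space $L^2((1+|x|)^{-p}dx)$. The two identities for $\mathcal A$ extend to these spaces by density. They show that $\mathcal R=I-\mathcal K\mathcal A$ is a two-sided inverse of $I+\mathcal KH$, and that $\mathcal A=H\mathcal R$.

Cauchy–Schwarz on each square now gives (7), and with it the bound on $\Gamma$. By self-adjointness,
$$\mathcal K\mathcal A\eta(0)=\int(\mathcal A(KI_d))^\top\eta=\int\Gamma^\top H\eta,$$
which is the first identity in (8). For the second, integrate $\Gamma+\mathcal K(H\Gamma)=KI_d$ over the plane and use $\int K=1$. ∎

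Let $\phi,\phi'$ be bounded solutions of (6) with inputs $\zeta,\zeta'$. Then $\phi-\phi'=\mathcal R(\zeta-\zeta')$, where $H=\int_0^1\nabla F(\phi'+t(\phi-\phi'))\,dt$. So the solution is unique, and the field $\phi$ is stationary. For random inputs, (7) and Minkowski's inequality give
$$\big(\mathbb E|\phi(0)-\phi'(0)|^2\big)^{1/2}\le C\kappa\sum_ze^{-a|z|}\sup_{y\in Q_z}\big(\mathbb E|\zeta(y)-\zeta'(y)|^2\big)^{1/2}. \tag{9}$$

### C.2 The law of one particle

**Proposition 6.** *For all $\ell,B\ge1$,*
$$\mathcal W_2(\mathrm{Law}(\phi(0)),\mu^*)\le C\kappa a^{-2}\sqrt d\,\big(e^{-B^2}+e^{-a\ell/8}\big).$$

*Proof.* **Step 1: convergence to a limit.** Let $W$ be an $\mathbb R^d$-valued white noise on the plane. Couple all the inputs by
$$\xi_k=\ell^{-2}\int_{[-\ell/2,\ell/2]^2}e_k\,dW .$$
Let $w(x)=2e^{-2\pi|x|^2}$, whose Fourier transform is $e^{-\pi|k|^2/2}$. Put $\zeta_\infty(x)=\int w(x-y)\,dW(y)$.

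By Poisson summation, the series for $\zeta(x)$ taken over all frequencies equals
$$\int_{[-\ell/2,\ell/2]^2}\sum_{z\in\mathbb Z^2}w(x-y+\ell z)\,dW(y).$$
For $|x|\le\ell/4$, this differs from $\zeta_\infty(x)$ by at most $C\sqrt d\,e^{-c\ell^2}$ in root mean square. The frequencies $|k|>B$ contribute at most $C\sqrt d\,e^{-B^2}$. All these fields have root mean square at most $C\sqrt d$ at every point.

Apply (9) to the inputs with parameters $(\ell,B)$ and $(\ell',B')$, where $\ell'\ge\ell$ and $B'\ge B$. The two laws of $\phi(0)$ are within the distance claimed in the proposition. They therefore converge in $\mathcal W_2$ to a limit $\nu$ as $\ell,B\to\infty$, at the claimed rate.

It remains to prove that $\nu=\mu^*$. Fix $g\in C_c^\infty(\mathbb R^d)$. Below, $o(1)$ refers to $\ell,B\to\infty$, and implied constants may depend on $V$, $d$ and $g$.

**Step 2: Gaussian integration by parts.** Use Lemma 5 with $H=\nabla F(\phi)$. By the implicit function theorem, $\phi$ is a smooth function of $\xi$ with bounded first and second derivatives. Differentiating (6) gives
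$$\frac{\partial\phi}{\partial\xi_k}=\sqrt{\lambda_k}\,\mathcal R(e_kI_d),\qquad \partial_s\phi=\mathcal R\,\partial_s\zeta=\sum_{k\in\mathcal F}2\pi k_s\frac{\partial\phi}{\partial\xi_{-k}}\,\xi_k .$$
Let $\Xi=\nabla U(\phi(x))$ and $\Psi(x)=\mathbb E[g(\phi(0))\,\Xi]$. By the chain rule,
$$\partial_s\Psi(x)=\sum_k2\pi k_s\,\mathbb E\Big[g(\phi(0))\frac{\partial\Xi}{\partial\xi_{-k}}\,\xi_k\Big].$$

Integrate by parts in $\xi_k\sim\mathcal N(0,\ell^{-2}I)$. When the derivative falls on $\Xi$, it produces $\sum_{i=1}^d\partial^2\Xi/\partial\xi_{k,i}\partial\xi_{-k,i}$. This is even in $k$, while $k_s$ is odd, so these terms cancel. The remaining terms give
$$\partial_s\Psi(x)=\mathbb E\big[(I+H(x))\,(\mathcal RY_s)(x)\,\nabla g(\phi(0))\big], \tag{10}$$
where, by the first identity in (8),
$$Y_s=\ell^{-2}\sum_k\lambda_k\,(\partial_se_k)\,[\mathcal R(e_kI_d)(0)]^\top=(\partial_sK_{\ell,B})I_d-(\partial_sK_{\ell,B})*(H\Gamma).$$

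**Step 3: a commutator identity.** Let $Y_s^\infty$ be the last expression with $K$ in place of $K_{\ell,B}$. Since $\partial_sK(y)=-2\pi y_sK(y)$ and $\Gamma=KI_d-\mathcal K(H\Gamma)$,
$$Y_s^\infty=-2\pi\big[y_sKI_d-y_s\mathcal K(H\Gamma)+\mathcal K(Hy_s\Gamma)\big]=-2\pi(I+\mathcal KH)(y_s\Gamma).$$
Hence $\mathcal RY_s^\infty(x)=-2\pi x_s\Gamma(x)$.

The functions $\partial_sK_{\ell,B}$ are Riemann sums for the Fourier integral of $\partial_sK$. They are uniformly bounded and converge to $\partial_sK$ locally uniformly. The bounds in Lemma 5 do not depend on $H$. It follows that $\mathcal R(Y_s-Y_s^\infty)\to0$ locally uniformly in $x$ and uniformly in $\xi$. Thus (10) becomes
$$\partial_s\Psi(x)=-2\pi x_s\,\mathbb E\big[(I+H(x))\Gamma(x)\nabla g(\phi(0))\big]+o(1), \tag{11}$$
locally uniformly in $x$. This plays the role of the Ward identity in the supersymmetric argument.

**Step 4: integration over the plane.** Let $\chi_r$ be the uniform density on the disc of radius $r\ge1$. Polar coordinates in $\mathbb R^2$ give
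$$\Psi(0)-\int\chi_r\Psi=-\int_{|x|<r}\Big(1-\frac{|x|^2}{r^2}\Big)\frac{x_1\partial_1\Psi+x_2\partial_2\Psi}{2\pi|x|^2}\,dx .$$
Insert (11). The factor $2\pi|x|^2$ cancels. By the second identity in (8) and the decay of $\Gamma$, the right side equals $\mathbb E\nabla g(\phi(0))+O(r^{-2})+o(1)$ for each fixed $r$.

Next, $\nabla U(\phi)=\phi+F(\phi)$, so (6) gives
$$\int\chi_r\nabla U(\phi)=\int\chi_r\zeta+\int(\chi_r-\mathcal K\chi_r)F(\phi).$$
The first term has mean square at most $d/(\pi r^2)+o(1)$. The second has expected norm $O(1/r)$, because $\|\chi_r-\mathcal K\chi_r\|_1=O(1/r)$ and $\mathbb E|F(\phi(x))|$ is bounded by stationarity and Step 1. Therefore $\int\chi_r\Psi=O(1/r)+o(1)$.

Let $\ell,B\to\infty$, and then let $r\to\infty$. We obtain
$$\int g\,\nabla U\,d\nu=\int\nabla g\,d\nu\qquad\text{for all }g\in C_c^\infty(\mathbb R^d).$$
This says that $\nabla(e^U\nu)=0$ in the sense of distributions. Hence $\nu=\mu^*$. ∎

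### C.3 Proof of Theorem 1

Each $V_j$ is convex and $(L-m)$-smooth, so part (i) follows from (5).

For part (ii), take $\ell$ and $B$ as in (1). Let $\bar u$ minimize
$$\bar\Phi(u)=\tfrac12\|u-\xi\|^2+\langle V(\theta_u)\rangle_{\mathbb T}$$
over $\mathbb R^{Dd}$, and let $\bar\phi=\theta_{\bar u}$. Let $u^\circ$ have entry $\theta^*$ at $k=0$ and zero elsewhere. When $\xi=0$, both $\Phi$ and $\bar\Phi$ are minimized by $u^\circ$. Proximal maps are nonexpansive, so
$$\|u^\star-u^\circ\|\le\|\xi\|,\qquad\|\bar u-u^\circ\|\le\|\xi\|,\qquad\mathbb E\|\xi\|^2=Dd/\ell^2\le C\Lambda d. \tag{12}$$

**Step 1: dropping high frequencies.** Let $\Pi$ be the projection onto the frequencies in $\mathcal F$. The field $\bar\phi$ is the unique periodic solution of $\bar\phi+\Pi\mathcal KF(\bar\phi)=\zeta$. This equation commutes with translations, so $(\phi,\bar\phi)$ is jointly stationary.

Also, $\bar\phi$ solves (6) with input $\zeta+\eta$, where $\eta=(I-\Pi)\mathcal K(F(\bar\phi)-F(\theta^*))$. In the normalized $L^2(\mathbb T)$ norm, (5) and (12) give $\|\eta\|_2\le\kappa e^{-\pi B^2}\|\xi\|$.

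Put $f=F(\bar\phi)-F(\phi)$, so that $\bar\phi-\phi=\eta-\mathcal Kf$. Cocoercivity of $F$ and positivity of $\mathcal K$ give
$$\kappa^{-1}\|f\|_2^2\le\langle f\cdot(\bar\phi-\phi)\rangle_{\mathbb T}\le\|f\|_2\|\eta\|_2 .$$
Thus $\|\bar\phi-\phi\|_2\le(1+\kappa)\|\eta\|_2$. We have $B^2=4\Lambda$, $a^{-2}\le\Lambda$ and $a\ell/8\ge2\Lambda$. Combining these facts with Proposition 6 and stationarity,
$$\mathcal W_2(\mathrm{Law}(\bar\phi(x)),\mu^*)\le C\sqrt{d/M}\qquad\text{for every }x. \tag{13}$$

**Step 2: passing to $M$ particles.** This step uses only the convexity of $V$, which is why no power of $\kappa$ appears.

Let $J$ be the product of two Jackson kernels,
$$J(x)\propto\prod_{s=1,2}\left(\frac{\sin(\pi rx_s/\ell)}{\sin(\pi x_s/\ell)}\right)^4,\qquad r=\lceil\sqrt M/4\rceil,\qquad\langle J\rangle_{\mathbb T}=1 .$$
It is even and nonnegative, has degree at most $\sqrt M/2$ in each coordinate, and has second moment $O(\ell^2/M)$. Convolution with $J$ therefore acts on coefficient vectors as a diagonal map $\mathcal S$ that fixes $u^\circ$ and satisfies
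$$\|\mathcal S\|\le1,\qquad\gamma:=\|I-\mathcal S\|\le CB^2\ell^2/M\le C\Lambda^4/M .$$
The grid averages the relevant trigonometric polynomials exactly, so
$$\theta_{\mathcal Su}(x)=\langle J(x-\cdot)\,\theta_u\rangle_{\mathbb T}=\frac1M\sum_iJ(x-x_i)\theta_u(x_i),\qquad\frac1M\sum_iJ(x-x_i)=1 .$$

Apply Jensen's inequality to the second representation and average over $x$. Then apply it to the first representation and average over the grid. This gives
$$\langle V(\theta_{\mathcal Su})\rangle_{\mathbb T}\le\frac1M\sum_iV(\theta_u(x_i)),\qquad\frac1M\sum_iV(\theta_{\mathcal Su}(x_i))\le\langle V(\theta_u)\rangle_{\mathbb T}.$$
Since $\|\mathcal Su\|\le\|u\|$, it follows that
$$\bar\Phi(\mathcal Su)\le\Phi(u)+\langle(I-\mathcal S)u,\xi\rangle,\qquad\Phi(\mathcal Su)\le\bar\Phi(u)+\langle(I-\mathcal S)u,\xi\rangle .$$

Use the first inequality at $u^\star$, the second at $\bar u$, and $\Phi(u^\star)\le\Phi(\mathcal S\bar u)$. By strong convexity and (12),
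$$\tfrac12\|\mathcal Su^\star-\bar u\|^2\le\bar\Phi(\mathcal Su^\star)-\bar\Phi(\bar u)\le\langle(I-\mathcal S)(u^\star+\bar u-2u^\circ),\xi\rangle\le2\gamma\|\xi\|^2 .$$
Hence $\|u^\star-\bar u\|\le(2\sqrt\gamma+\gamma)\|\xi\|$. As $\gamma\le2$, this gives $\mathbb E\|u^\star-\bar u\|^2\le C\Lambda^5d/M$.

Finally, (5) gives $\mathbb E|\theta_u(x_I)-\bar\phi(x_I)|^2\le\mathbb E\|u-\bar u\|^2$. Together with (13) and the triangle inequality, this proves part (ii). ∎

### C.4 Proof of Theorem 2

By (12) and Assumption 2, $\mathbb E\|u^\star\|^2\le C\Lambda d$. By Theorem 1(i), the guarantees (B1)–(B3) apply to $\Phi$ for each fixed $\xi$.

For SVRG put $s=\sqrt{\kappa/N}\le1/8$. The factor in (B2) is $3s/(1-2s)\le4s\le s^{1/3}$, and an epoch costs two passes. For Katyusha, $N<64\kappa$ implies $\min\{1,\sqrt{N/\kappa}\}\ge c\rho_{\rm vr}$. In all three cases,
$$\mathbb E\|u-u^\star\|^2\le C\kappa e^{-c\rho T}\,\mathbb E\|u^\star\|^2 .$$
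Theorem 1(ii) now gives (4), and part (i) follows.

For part (ii), let $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$. Coupling gives
$$\mathrm{TV}(\mu*\mathcal N_\sigma,\mu'*\mathcal N_\sigma)\le\mathcal W_2(\mu,\mu')/(2\sigma). \tag{14}$$
The translate of $\mu^*$ by $w$ has relative entropy $\int(U(\theta+w)-U(\theta))\,d\mu^*\le L|w|^2/2$ with respect to $\mu^*$. By Pinsker's inequality, $\mathrm{TV}(\mu^**\mathcal N_\sigma,\mu^*)\le\sigma\sqrt{Ld}/2$.

Take $\sigma=\delta/\sqrt{Ld}$, and apply part (i) with $\varepsilon=\delta^2/(d\sqrt\kappa)$. Each method stores $O(1)$ vectors in $\mathbb R^{Dd}$, which gives the memory bound. ∎

### C.5 Proof of Theorem 3

We split a chain of convex penalties between two groups of data, as in [31, 32], and encode a pointer-chasing instance in the chain. Reductions from round-limited communication were used for streaming linear programming in [33]. In this section, $o(1)$ refers to $d\to\infty$.

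**The chain.** For a stiffness $0<\beta\le\kappa$, set
$$\omega=\big(1+\sqrt{2/\beta}\big)^2,\quad q=\Big\lfloor\frac{\log d}{32\log\omega}\Big\rfloor,\quad b=\lceil d^{5/8}\rceil,\quad t=d^{1/8},\quad n=\lceil e^{2d^{1/8}}\rceil .$$
Then $q=O(d^{1/16}\log d)$. Assume for now that $q\ge7$. Fix unit vectors $v_1,\dots,v_n\in\mathbb R^b$ whose pairwise inner products are at most $C\sqrt{\log n/b}$ in absolute value. Random vectors have this property.

Given $f_A,f_B:[n]\to[n]$, let $f_k=f_A$ for odd $k$ and $f_k=f_B$ for even $k$. Put $p_1=1$ and $p_{k+1}=f_k(p_k)$. For $y=(y_0,\dots,y_q)\in(\mathbb R^b)^{q+1}$, define the convex sets
$$\begin{aligned}
\mathcal C_0&=\{(y_0,y_1):|y_0|-\langle v_1,y_1\rangle\le t\},\\
\mathcal C_k&=\{(y_k,y_{k+1}):\langle v_p,y_k\rangle-\langle v_{f_k(p)},y_{k+1}\rangle\le t\text{ for all }p\},\qquad1\le k<q .
\end{aligned}$$
Let $\psi_k(y)=\frac12\mathrm{dist}^2((y_k,y_{k+1}),\mathcal C_k)$. Let $\psi_A$ and $\psi_B$ be the sums of $\psi_k$ over odd and even $k$, respectively. Terms of equal parity involve disjoint blocks. So $\psi_A$ and $\psi_B$ are convex and 1-smooth, and they vanish at the origin. They depend only on $f_A$ and $f_B$, respectively.

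**Lemma 7.** *Let $y$ have density proportional to $\exp(-\frac12|y|^2-\beta\psi_A-\beta\psi_B)$. With probability $1-o(1)$, uniformly in $f_A$ and $f_B$, we have $\langle v_{p_q},y_q\rangle\ge0.9t$ and $\langle v_p,y_q\rangle\le0.2t$ for all $p\ne p_q$.*

*Proof.* Put $s_0=|y_0|$, and $s_k=\langle v_{p_k},y_k\rangle$ for $k\ge1$. The function $s_k-s_{k+1}$ is $\sqrt2$-Lipschitz and at most $t$ on $\mathcal C_k$. Hence
$$\psi_k\ge\tilde\psi_k:=\tfrac14(s_k-s_{k+1}-t)_+^2 .$$
Let $\tilde\mu$ be the law obtained by replacing each $\psi_k$ with $\tilde\psi_k$. Under $\tilde\mu$, the parts $y_k-s_kv_{p_k}$, $k\ge1$, are standard Gaussians on $v_{p_k}^\perp$. The vector $s$ has the 1-strongly convex potential
$$\tfrac12|s|^2-(b-1)\log s_0+\beta\sum_k\tilde\psi_k,\qquad s_0>0 .$$

Its minimizer $\bar s$ satisfies $\bar s_k=g_{k-1}-g_k$, where
$$g_{-1}=\frac{b-1}{\bar s_0},\qquad g_k=\frac\beta2(\bar s_k-\bar s_{k+1}-t)_+\quad(0\le k<q),\qquad g_q=0 .$$
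Backward induction gives $\bar s_k\ge0$: if $g_k>0$ then $\bar s_k>\bar s_{k+1}$, and otherwise $\bar s_k=g_{k-1}$. Moreover $g_k=\sum_{i>k}\bar s_i$, so $\bar s_{k+1}>0$ forces $g_k>0$. Thus $\bar s$ is nonincreasing. From $b-1=\bar s_0\sum_i\bar s_i$ we get
$$\sqrt{(b-1)/(q+1)}\le\bar s_0\le\sqrt b .$$

We claim that $\bar s_q>t$. We have
$$\bar s_k\le\bar s_{k+1}+t+\frac2\beta\sum_{i>k}\bar s_i,\qquad1+\frac2\beta\cdot\frac\omega{\omega-1}\le\omega .$$
If $\bar s_q\le t$, backward induction gives $\bar s_k\le t(q-k+1)\omega^{q-k}$. Then $\sqrt{b-1}\le t(q+1)^{3/2}\omega^q=\tilde O(d^{1/4})$, which contradicts $b\ge d^{5/8}$.

Let $\mathcal E$ be the event that $|s_k-\bar s_k|\le t/10$ for all $k$, and $|\langle v_p,y_k-s_kv_{p_k}\rangle|\le t/10$ for all $p$ and all $k\ge1$. Strong convexity gives $\mathbb E_{\tilde\mu}|s-\bar s|^2\le q+1$. Therefore
$$\tilde\mu(\mathcal E^c)\le100(q+1)/t^2+2nq\,e^{-t^2/200}=o(1).$$
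A multiple of $v_{p_k}$ of length at most $3\sqrt b$ has inner product $O(\sqrt{\log n})=o(t)$ with every other $v_p$. So the conclusion of the lemma holds on $\mathcal E$.

It remains to pass from $\tilde\mu$ to the true law. Fix $y\in\mathcal E$ and $k<q$, and let $\alpha=\frac12(s_k-s_{k+1}-t)_+\le\sqrt b$. Lower $s_k$ by $\alpha$ and raise $s_{k+1}$ by $\alpha$. For $k=0$ we shrink $y_0$ radially, which is possible because $\alpha\le s_0$.

The new pair satisfies $s_k-s_{k+1}\le t$. For $k\ge1$ and $p\ne p_k$, the first inner product in the definition of $\mathcal C_k$ is at most $t/5$, and the second is at least $-t/5$. The new pair thus lies in $\mathcal C_k$, at distance $\sqrt2\alpha$ from the old one. Hence $\psi_k=\tilde\psi_k$ on $\mathcal E$.

Since $\psi_k\ge\tilde\psi_k$ everywhere, the true probability of $\mathcal E$ is at least $\tilde\mu(\mathcal E)$. ∎

Under either accuracy requirement in Theorem 3, the index maximizing $\langle v_p,y_q\rangle$ in the output equals $p_q$ with probability at least $3/4-o(1)$. By (B5) and the choice of $n$, no protocol with at most $(q-1)/2$ messages of $S$ bits each finds $p_q$ with probability $2/3$.

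A chain occupies $(q+1)b\le d^{3/4}$ coordinates. In the instances below, each component is $\frac12|\theta|^2$ plus the indicated term, if any.

**Sequential algorithms.** Add $(\kappa-1)\psi_A$ to the first $\lfloor N/2\rfloor$ components, and $(\kappa-1)\psi_B$ to the next $\lfloor N/2\rfloor$. Then $\beta=(\kappa-1)\lfloor N/2\rfloor/N\ge\kappa/6$, so $q\ge c\sqrt\kappa\log d$. Alice and Bob can simulate $T$ passes with $2\lceil T\rceil$ messages. Hence $2\lceil T\rceil>(q-1)/2$, which proves the bound.

**Random-access algorithms.** Suppose first that $N\le d^{1/4}$. Place $n_c=\lfloor N/2\rfloor$ chains on disjoint coordinates. For chain $i$, add $(\kappa-1)\psi_A$ to component $2i-1$ and $(\kappa-1)\psi_B$ to component $2i$. The target is a product over the chains. Here $\beta=(\kappa-1)/N$, so $\log\omega\le4\rho_{\rm vr}$.

Alice and Bob put their input into a uniformly chosen chain, and generate the other chains from public randomness. After each access to their chain, the player concerned sends the new state. Both players can simulate every other step.

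The chains are identically distributed, so the chosen index is independent of the run. The expected number of messages is therefore at most $NT/n_c\le3T$. Stopping after $60T$ messages loses at most $1/20$ in probability, and the success probability remains above $2/3$. Hence $60T>(q-1)/2$, which proves the bound when $q\ge7$.

In the remaining cases, $q<7$ or $N>d^{1/4}$, we have $\rho_{\rm vr}^{-1}\log d=O(1)$. It then suffices to show that $T>1/4$.

Compare the instance $U_j=\frac12|\theta|^2$ with the instance in which one uniformly chosen component has the extra term $-N\sqrt d\,\theta_1$. Both satisfy Assumptions 1 and 2. If $T\le1/4$, the two runs coincide with probability at least $3/4$. But accuracy forces the probabilities of the event $\{\theta_1>\sqrt d/2\}$ to differ by at least $1/2-o(1)$. This is a contradiction. ∎

### C.6 Proof of Theorem 4

Set $m=\delta/(4R^2)$ and $\sigma=\delta/(4G\sqrt d)$. For a small $\eta>0$, let $V'=U*\mathcal N_s$ with $s=\eta/(G\sqrt d)$. Then $V'$ is convex and $(G/s)$-smooth, and $0\le V'-U\le\eta$.

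The law $\mu'\propto\exp(-V'-\frac m2|\cdot|^2)$ has condition number at most $\kappa=1+G/(sm)$. It is obtained from $\mu^*$ by reweighting with a function in $[0,1]$ whose mean is at least $1-\eta-mR^2/2$. Hence $\mathrm{TV}(\mu',\mu^*)\le\eta+\delta/8$.

Form the objective (2) with these values of $m$ and $\kappa$, and with $V_j=U_j$. By (5), its second term is $G$-Lipschitz in $u$. Its minimizer therefore lies within $G/m$ of $\xi$, and its oscillation on that ball is $O(G^2/m)$. By (B4), we find an $\eta$-minimizer $u$ in
$$O\big(Dd\log(DdG^2/(m\eta))\big)$$
passes.

This $u$ is a $2\eta$-minimizer of the objective built from $V'$. It is thus within $2\sqrt{\eta/m}$ of the minimizer of that objective. By Theorem 1, the law $\mu$ of $\theta_u(x_I)$ satisfies
$$\mathcal W_2(\mu,\mu')\le C\Lambda^{5/2}\sqrt{d/(mM)}+2\sqrt{\eta/m}.$$
Choose first $1/\eta$ and then $M$ polynomial in $P$, so that $\eta\le\delta/8$ and the right side is at most $\delta\sigma$. Then $\Lambda=O(\log P)$ and $D=O(\log^4P)$.

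Since $U$ is $G$-Lipschitz, $\mathrm{TV}(\mu^**\mathcal N_\sigma,\mu^*)\le G\sigma\sqrt d=\delta/4$. With (14),
$$\mathrm{TV}(\mu*\mathcal N_\sigma,\mu^*)\le\delta/2+\delta/4+\delta/4=\delta .$$
The number of passes is $O(d\log^5P)$. ∎

## Appendix D Comparison with Earlier Bounds

The table lists the number of passes for constant total-variation error. The first row is derived from a bound on component queries. At this accuracy, those methods use fewer gradient evaluations than CPOS.

| Method | Access | Passes |
|---|---|---|
| Finite-sum proximal samplers [7, 8] | random | $\tilde O(1+\kappa\sqrt{d/N})$ |
| Parallel Picard iteration [10] | sequential | $\tilde O(\kappa\log d)$ |
| AGD-CPOS | sequential | $O(\sqrt\kappa\log(\kappa d))$ |
| SVRG-CPOS ($N\ge64\kappa$) | random | $O(1+\log(\kappa d)/\log(N/\kappa))$ |
| Katyusha-CPOS ($N<64\kappa$) | random | $O(\sqrt{\kappa/N}\log(\kappa d))$ |

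For $N\ge2$ and $2\le\kappa\le d^{1/8}$, Theorem 3 matches each of the last three rows up to an absolute constant.
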